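# How Many Reflecting Surfaces Does Ideal Beam-Index Modulation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam-index modulation asks phase-only intelligent reflecting surfaces (IRSs) to deliver all the incident power to a data-dependent set of beams. We study how many cascaded $N$-element surfaces are needed to produce an arbitrary field without leakage. For Fourier channels between the surfaces, we prove that seven surfaces produce every vector exactly, for every $N$. Two surfaces never suffice for $N\ge3$, whichever lossless channel links them, and their best worst-case efficiency tends to $\pi/4$. For Haar-random channels, three surfaces have worst-case efficiency tending to one, so three is the minimum depth for asymptotically lossless synthesis. Over these channels two surfaces already approximate almost all vectors, and they attain the per-element rate of a fully digital array with isotropic Gaussian signalling.

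## I. Introduction

An IRS changes the phase of the field at each element but not its amplitude. Amplitudes can be shaped without absorption only by propagation from one surface to another. Gopi, Kalyani and Hanzo [1] use this principle in a twin-IRS transmitter, where the data select the illuminated elements of the second surface. Their ideal pattern vanishes outside the selected set. Their actual pattern leaks, and they obtain multiple beams by using a separate sub-surface for each. This raises a basic question: can a cascade produce the ideal pattern, or indeed any pattern, with a depth that does not grow with the aperture?

Depth is also a central cost of stacked metasurfaces [2] and multi-plane light converters [3]. Pairs of phase-only surfaces have been designed numerically to control amplitude and phase [4]. Pereira *et al.* [5] found numerically that three masks separated by Fourier transforms reach random targets in dimensions 3 to 10, whereas two are less reliable.

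The general guarantees are far from these observations. They come from factorizing a whole unitary matrix, using $6N+1$ masks [6] or $2N+5$ masks [7] for even $N$. Tree-based state preparation has logarithmically many stages [8]. Quantum state synthesis with boundedly many queries [9], [10] is approximate and uses auxiliary qubits and other gates. To our knowledge, no depth independent of $N$ has been proved for the cascade itself. Our contributions are as follows.

1. Seven surfaces linked by Fourier channels produce every target exactly (Theorem 1).
2. No lossless channel makes two surfaces universal for $N\ge 3$, and the sharp limit of their worst-case efficiency is $\pi/4$ (Theorem 2).
3. Over Haar-random channels, three surfaces are asymptotically lossless for all targets simultaneously, and two are for almost all targets (Theorem 3).

**Table I. Comparison with the closest results.**

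| | Masks | Channel | Targets | Conclusion |
|---|---|---|---|---|
| [7] | $2N+5$ | Fourier | all unitaries, $N$ even | exact |
| [5] | 3 | Fourier | samples, $N\le10$ | numerical |
| Theorem 1 | 7 | Fourier | all, every $N$ | exact |
| Theorem 2 | 2 | any unitary | worst case | efficiency $\le\pi/4+o(1)$ |
| Theorem 3 | 3 | Haar | all | efficiency $1-o(1)$ |
| Theorem 3 | 2 | Haar | almost all | efficiency $1-o(1)$ |

Section II gives the model and the exact schemes, and Section III applies them to beam-index modulation. Section IV treats two and three surfaces, and Section V concludes. The longer proofs are in the appendices.

**Notations:** Products and functions of vectors act entrywise. We write $x^*$ for the conjugate, $A^H$ for the adjoint, $\mathbf 1$ for the all-ones vector, and
$$\langle x\rangle=\frac1N\sum_jx_j,\qquad \|x\|^2=\langle|x|^2\rangle .$$
Unit vectors, distances and Gram matrices refer to this normalized norm. The Frobenius norm $\|A\|_F$ is the usual one. A *profile* is a unit vector $a\ge0$, and $\mathbb T_a=\{x:|x|=a\}$. A *mask* is a diagonal unitary matrix.

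## II. Proposed Multi-IRS Schemes

We make three assumptions.

1. One antenna illuminates the first surface uniformly.
2. Surface $\ell$ has $N$ elements and applies an arbitrary mask $\Theta_\ell$.
3. The channel $U_\ell$ from surface $\ell$ to the next is known, and is unitary once its scalar path loss is factored out.

The fields that can leave the last of $L$ surfaces form the set
$$\mathcal R_L=\{\Theta_LU_{L-1}\Theta_{L-1}\cdots U_1\Theta_1\mathbf 1\}.$$
Membership in $\mathcal R_L$ depends only on the profile of a vector. The efficiency for a unit target $v$ and the worst-case efficiency are
$$\eta_L(v)=\max_{x\in\mathcal R_L}|\langle v^*x\rangle|^2,\qquad \eta_L=\min_{\|v\|=1}\eta_L(v).$$
Thus $\eta_L=1$ if and only if every target is produced exactly.

In this section every $U_\ell$ equals $F$, a unitary discrete Fourier transform (DFT) matrix or a Kronecker product of such matrices. This includes the Walsh–Hadamard matrix.

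### A. Scheme 1: Targets with Bounded Peaks

In this scheme each even-numbered surface shifts the phase of a single element. Its effect is to add a constant to the field on the following surface.

**Lemma 1.** Let $k\ge1$. Every unit vector $v$ with $\max_j|v_j|\le1/\sin\frac{\pi}{4k+2}$ belongs to $\mathcal R_{2k+1}$. In particular, three surfaces allow peak amplitude $2$, and five allow $1+\sqrt5$.

*Proof.* This is shown in Appendix A. ∎

The case $k=1$ is a discrete form of generalized phase contrast [11]. The iteration is amplitude amplification [12], with two quadratures of each element taking the place of an auxiliary qubit.

### B. Scheme 2: Arbitrary Targets

We propagate the target backwards until Lemma 1 applies. Random masks typically leave peaks of order $\sqrt{\ln N}$, which would give a growing depth. The next lemma removes this growth.

**Lemma 2.** Let $V$ be unitary with $|V_{kj}|^2=1/N$, and let $a$ be a profile with $\langle a^4\rangle\le2$. Then some $x\in\mathbb T_a$ satisfies $\max_k|(Vx)_k|^2<125/12$.

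*Proof.* This is shown in Appendix B. ∎

Lemma 2 is a weighted, unimodular relative of Spencer's theorem [13]; see [14], [15] for recent work on unimodular discrepancy. Barrier potentials were used for Spencer's theorem in [16]. Our proof examines a single minimizer of such a potential, and yields a constant small enough for five surfaces.

**Theorem 1.** For every $N$ and every unit vector $v\in\mathbb C^N$, there are masks such that
$$v=\Theta_7F\Theta_6F\Theta_5F\Theta_4F\Theta_3F\Theta_2F\Theta_1\mathbf 1 .$$

*Proof.* For independent uniform phases $\zeta_j$ and $\sum|c_j|^2=1$, we have $\mathbb E|\sum c_j\zeta_j|^4=2-\sum|c_j|^4$. Hence some $\Theta_7$ makes $a=|F^H\Theta_7^Hv|$ satisfy $\langle a^4\rangle\le2$. By Lemma 2, some $\Theta_6$ makes $y=F^H\Theta_6^HF^H\Theta_7^Hv$ satisfy
$$\max_k|y_k|^2<125/12<(1+\sqrt5)^2 .$$
Lemma 1 gives $y\in\mathcal R_5$, and $v=\Theta_7F\Theta_6Fy$. ∎

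## III. Implementation of Beam-Index Modulation

Consider parallel $n$-element linear arrays at distance $D$, with wavelength $\lambda$ and element spacing $\sqrt{\lambda D/n}$ [17]. In the Fresnel approximation, their line-of-sight channel has entries proportional to $e^{i\pi(k-l)^2/n}$. This is a DFT between two fixed masks, which the surfaces can absorb. Rectangular arrays give a Kronecker product of two DFTs. Section II therefore has the following consequences.

1. *Ideal beam-index patterns.* Place the index surface one Fourier hop after the cascade. Let $b$ be a unit vector with $N_T$ nonzero entries of equal modulus. The cascade must emit $F^Hb$, whose peak is at most $\sqrt{N_T}$. Every such pattern is thus delivered with zero leakage by three surfaces if $N_T\le4$, by five if $N_T\le10$, and by seven for every $N_T$.

2. *Fully digital signalling.* If the feed also controls its amplitude and the masks are updated at each symbol, seven surfaces emit any vector in $\mathbb C^N$. Over any subsequent channel, they have the capacity of an array with $N$ radio-frequency chains and the same radiated power.

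3. *Arbitrary illumination.* Thirteen masks map any unit vector to any other. Invert the cascade of the first vector, append that of the second, and merge the adjacent masks. Here $F^{-1}=F^2F$, and the six copies of the index reversal $F^2$ cancel after permuting the entries of the masks.

## IV. Efficiency Analysis

Two masks have $2N-1$ independent phases, which equals the dimension of the unit sphere. Parameter counting therefore does not exclude a universal twin-IRS transmitter. The next theorem does.

**Theorem 2.**

1. If $N\ge3$, then $\eta_2<1$ for every unitary $U_1$.
2. As $N\to\infty$, $\max_{U_1}\eta_2\to\pi/4$, and $U_1=F$ attains this limit.

*Proof.* This is shown in Appendix C. ∎

Over generic channels, only exceptional targets cause this loss. Define the set of *diffuse* vectors
$$\mathcal D=\{v:\ \|v\|=1,\ \ \langle|v|^4\rangle\le2.1,\ \ \langle\ln|v|^2\rangle\ge-0.6\}.$$
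For a uniformly random unit vector, the two averages converge to $2$ and $-0.577\ldots$ in probability. Hence $\mathcal D$ occupies a fraction $1-o(1)$ of the sphere.

**Theorem 3.** Let $U_1$ and $U_2$ each be Haar distributed, not necessarily independently. As $N\to\infty$,
$$\min_{v\in\mathcal D}\eta_2(v)\to1\qquad\text{and}\qquad\eta_3\to1$$
in probability.

*Proof.* This is shown in Appendix D. ∎

One phase-modulated surface with a single feed has only about $N/2$ complex degrees of freedom [18]. With a second surface, the per-element rate loss vanishes at any fixed signal-to-noise ratio.

**Corollary 1.** Let $U_1$ be Haar distributed, and consider $Y=HX+W$, where $X\in\mathcal R_2$, $W\sim\mathcal{CN}(0,I)$, and $H$ has operator norm bounded independently of $N$. With probability tending to one over $U_1$, some input distribution achieves
$$I(X;Y)\ge\ln\det(I+H^HH)-o(N).$$

*Proof.* Let $G\sim\mathcal{CN}(0,I)$, and let $X$ be a nearest point to $G$ in $\mathcal R_2$. By Theorem 3, with probability tending to one over $U_1$ we have $\mathbb E_G\|X-G\|^2=o(1)$.

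Put $K=I+H^HH$ and $e=G-K^{-1}H^HY$. If $X$ were replaced by $G$, then $e$ would have covariance $K^{-1}$. Since $H$ is bounded, $\mathbb E\,e^HKe=N+o(N)$. Comparison with the density of $\mathcal{CN}(0,K^{-1})$ bounds the differential entropy:
$$h(e)\le N\ln\pi-\ln\det K+N+o(N).$$
Finally, $I(X;Y)=I(G;Y)\ge h(G)-h(e)$ and $h(G)=N\ln\pi+N$. ∎

## V. Conclusions

The depth needed for lossless field synthesis does not grow with the aperture. Seven surfaces are exactly universal over Fourier channels. Three are necessary for asymptotic universality over any lossless channels, and sufficient over generic ones.

The exact minimum over Fourier channels is determined here only to lie between three and seven for $N\ge3$; the value three suggested by [5] remains unproved. Theorem 3 is an existence result and gives no efficient algorithm. All results assume continuous phases and ideal elements.

## Appendix A: Proof of Lemma 1

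The matrix $\Pi=F^2$ is a permutation with $\Pi^2=I$. For $\Theta=\operatorname{diag}(e^{i\varphi},1,\dots,1)$,
$$F\Theta Fx=\Pi x+(e^{i\varphi}-1)\langle x\rangle\mathbf 1 .$$
If $\|x+t\mathbf 1\|=\|x\|$, then $|\langle x\rangle+t|=|\langle x\rangle|$, so some $\varphi$ satisfies $(e^{i\varphi}-1)\langle x\rangle=t$. Consequently,
$$x\in\mathcal R_L,\quad\|x+t\mathbf 1\|=1\quad\Longrightarrow\quad\Pi(x+t\mathbf 1)\in\mathcal R_{L+2}.\tag{1}$$

Let $\theta=\pi/(4k+2)$, and choose angles $\omega_j$ with $\cos\omega_j=|v_j|\sin\theta$. For $0\le n\le k$, define
$$\alpha_n=\frac{\sin(2n+1)\theta}{\sin\theta},\qquad\gamma_n=\frac{\cos(2n+1)\theta}{\cos\theta},\qquad a^{(n)}=\sqrt{\alpha_n^2\cos^2\omega+\gamma_n^2\sin^2\omega}.$$
Since $\langle\cos^2\omega\rangle=\sin^2\theta$, each $a^{(n)}$ is a profile. Moreover, $a^{(0)}=\mathbf 1$ and $a^{(k)}=|v|$.

Put $t=2\cos((2n+2)\theta)=\alpha_{n+1}-\alpha_n=\gamma_{n+1}+\gamma_n$. The vectors
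$$x=e^{-i\omega}(\alpha_n\cos\omega-i\gamma_n\sin\omega),\qquad x+t\mathbf 1=e^{-i\omega}(\alpha_{n+1}\cos\omega+i\gamma_{n+1}\sin\omega)$$
have profiles $a^{(n)}$ and $a^{(n+1)}$. Applying (1) to $\Pi^nx$ shows inductively that $\Pi^na^{(n)}\in\mathcal R_{2n+1}$. Hence $\Pi^kv\in\mathcal R_{2k+1}$. Starting with $\Pi^kv$ in place of $v$ proves the lemma.

## Appendix B: Proof of Lemma 2

*The potential.* Let $\sigma=3/5$ and $\psi(u)=u/(1-u)+\ln(1-u)$ on $[0,1)$. Then $\psi'(u)=u/(1-u)^2$, $\psi\ge0$, and $\psi(u)\to\infty$ as $u\to1$. Minimize
$$\sigma^2\ln\rho+\big\langle\psi(|Vx|^2/\rho)\big\rangle$$
over $x\in\mathbb T_a$ and $\rho>\max_k|(Vx)_k|^2$. Since $\rho>1$, the sublevel sets are compact and a minimizer exists. It suffices to prove $\rho\le125/12$ there.

At the minimizer, put
$$y=Vx,\qquad u=\frac{|y|^2}{\rho},\qquad r=\frac u{1-u},\qquad\beta=\psi'(u)=r(1+r),\qquad\mu=\langle r\rangle .$$
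Stationarity in $\rho$ gives $\langle\beta u\rangle=\langle r^2\rangle=\sigma^2$, so $\langle\beta\rangle=\mu+\sigma^2$. Since $r=\sqrt{\beta u}$ and $\langle u\rangle=1/\rho$, Cauchy–Schwarz gives
$$\mu^2\le(\mu+\sigma^2)/\rho.\tag{2}$$

*The second variation.* For $h\in\mathbb R^N$, vary $x$ along $xe^{i\tau h}$ with $\rho$ fixed. Set
$$w=V(ihx),\qquad g=\operatorname{Re}\{x^*\,V^H(\beta y)\}.$$
Write $y_k=|y_k|\chi_k$ with $|\chi_k|=1$. The coefficient of $\tau^2$ in the potential is nonnegative. Because $2u\psi''(u)=\beta(2+4r)$, this says
$$\sum_k\beta_k\Big[(3+4r_k)\operatorname{Re}\{\chi_k^*w_k\}^2+\operatorname{Im}\{\chi_k^*w_k\}^2\Big]\ge\sum_jg_jh_j^2.\tag{3}$$
Note also that $\langle g\rangle=\langle\beta|y|^2\rangle=\rho\sigma^2$.

*A bound on each $g_j$.* Let $J=\{j:g_j>0\}$. For $\xi\in\mathbb R^J$, take $h_j=\xi_j/\sqrt{g_j}$ on $J$ and $h_j=0$ elsewhere. Define the real linear map $B:\mathbb R^J\to\mathbb R^{2N}$ by
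$$B\xi=\Big(\sqrt{\beta(3+4r)}\operatorname{Re}\{\chi^*w\},\ \sqrt\beta\operatorname{Im}\{\chi^*w\}\Big).$$
By (3), $B^TB\succeq I$. Thus $B$ has a left inverse $[\,T\ \ T'\,]$ of operator norm at most one. Its rows and columns have sums of squares at most one.

In column $j$ of $B$ we have $|w_k|^2=a_j^2/(Ng_j)$ for every $k$. Apply Cauchy–Schwarz to the $j$th diagonal entry of $[\,T\ \ T'\,]B=I$:
$$1\le\frac{a_j^2\langle\beta\rangle}{g_j}\sum_k\big[(3+4r_k)T_{jk}^2+(T'_{jk})^2\big]\le\frac{a_j^2\langle\beta\rangle}{g_j}\Big(3+4\sum_kT_{jk}^2r_k\Big).$$
After padding with zero rows, the matrix $(T_{jk}^2)$ is doubly substochastic. It is therefore dominated entrywise by a doubly stochastic matrix $S$. For all $j$, including $j\notin J$, we obtain
$$g_j\le a_j^2\langle\beta\rangle\big(3+4(Sr)_j\big).$$

*Averaging.* The matrix $S$ is a contraction and preserves averages, and $\|a^2-\mathbf 1\|^2=\langle a^4\rangle-1\le1$. Hence
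$$\langle a^2\,Sr\rangle=\mu+\big\langle(a^2-\mathbf 1)\,S(r-\mu\mathbf 1)\big\rangle\le\mu+\sqrt{\sigma^2-\mu^2}.$$
Averaging the bound on $g_j$ gives
$$\rho\le\Big(1+\frac\mu{\sigma^2}\Big)\Big(3+4\mu+4\sqrt{\sigma^2-\mu^2}\Big).\tag{4}$$

Suppose $\rho>125/12$. The function $\mu^2/(\mu+\sigma^2)$ is increasing and equals $12/125$ at $\mu=0.24$, so (2) forces $\mu<0.24$. The right side of (4) increases on $[0,0.24]$. Therefore
$$\rho\le\tfrac53\big(3+4(0.24+0.55)\big)<10.27<125/12,$$
a contradiction.

## Appendix C: Proof of Theorem 2

Let $c_1,\dots,c_N$ be the columns of $\sqrt N\,U_1^H$. They are orthonormal in the normalized inner product. Optimizing the first mask gives
$$\sqrt{\eta_2(v)}=\max_{w\in\mathbb T_{|v|}}\langle|U_1^Hw|\rangle.\tag{5}$$
If $v$ is constant on a set $J$ and zero elsewhere, this becomes
$$\max_{|\zeta_j|=1}\Big\langle\Big||J|^{-1/2}\sum_{j\in J}\zeta_jc_j\Big|\Big\rangle.\tag{6}$$

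*Part 1.* Suppose $\eta_2=1$. Then for every $J$, one of the normalized sums in (6) has all entries of modulus one. Singletons give $|c_j|=\mathbf 1$. The set $\{1,j\}$ shows that $c_j/c_1$ is a unimodular constant times a sign vector $s_j$.

Orthogonality of the columns gives $\langle s_2\rangle=\langle s_3\rangle=\langle s_2s_3\rangle=0$. Hence $s_2$, $s_3$ and $s_2s_3$ are mutually orthogonal. The set $\{1,2,3\}$ gives unimodular numbers with $|\zeta_1\mathbf 1+\zeta_2s_2+\zeta_3s_3|^2=3\cdot\mathbf 1$. Expanding shows that $\operatorname{Re}\{\zeta_j^*\zeta_l\}=0$ for all three pairs. But the plane contains no three mutually orthogonal unit vectors.

*Part 2.* Sawa's inequality [19] states that $\mathbb E|\sum z_j\zeta_j|\ge\frac{\sqrt\pi}2(\sum|z_j|^2)^{1/2}$ for independent uniform phases. Applied to each entry in (5), it gives $\eta_2\ge\pi/4$ for $U_1=F$.

For the upper bound we use exchangeability, in the spirit of Aldous's subsequence principle [20]. Suppose $\eta_2\ge\eta>\pi/4$ for channels of arbitrarily large size. Regard the $c_j$ as random variables of a uniformly chosen row, and put
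$$\Lambda_n(X_1,\dots,X_n)=\max_{|\zeta_j|=1}\mathbb E\Big|n^{-1/2}\sum_{j\le n}\zeta_jX_j\Big|.$$
By (6), every $n$ distinct columns have $\Lambda_n\ge\sqrt\eta$. The laws on $\mathbb C^n$ with all $\mathbb E|X_j|^2\le1$ form a compact set in the Wasserstein-1 metric, and $\Lambda_n$ is continuous on it.

For each $k$, partition the corresponding compact set into finitely many cells of diameter at most $1/k$. For large enough $N$, Ramsey's theorem provides $2k$ columns whose increasing $k$-tuples all have laws in one cell. Let $k\to\infty$ along a diagonal subsequence. We obtain an infinite sequence $(X_j)$ whose increasing $n$-tuples have the same law, for each $n$, and
$$\Lambda_n(X_1,\dots,X_n)\ge\sqrt\eta,\qquad\mathbb E|X_1+\dots+X_n|^2\le n.$$

By the de Finetti–Ryll-Nardzewski theorem [21, Thm. 1.1], such a sequence is conditionally i.i.d. The second inequality, for large $n$, forces the conditional mean to vanish. The conditional variance $s^2$ satisfies $\mathbb Es^2\le1$.

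Condition on the common law, and choose any phases for each $n$. By Lindeberg's theorem, every subsequential limit of $n^{-1/2}\sum\zeta_jX_j$ is a centered planar Gaussian of total variance $s^2$. Its mean modulus is $s\,\mathbb E\sqrt{tg_1^2+(1-t)g_2^2}$ for some $t\in[0,1]$, where $g_1,g_2$ are independent standard normals. By concavity and symmetry, this is at most $s\sqrt\pi/2$.

Bounded second moments give convergence of the mean moduli. The conditional version of $\Lambda_n$ thus has limit superior at most $s\sqrt\pi/2$, and it is always at most $s$. The reverse Fatou lemma yields $\limsup\Lambda_n\le\sqrt\pi/2$, a contradiction.

## Appendix D: Proof of Theorem 3

We combine a second-moment estimate with concentration, as in [22]. To cover all targets at once, we average over nearly orthogonal configurations, an idea used for spin glasses by Subag [23].

We use the following concentration inequality [24, Thm. 5.17]. If $\Psi$ is $K$-Lipschitz in the Frobenius norm and $U$ is an $N\times N$ Haar unitary, then
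$$\Pr\{|\Psi(U)-\mathbb E\Psi|\ge t\}\le2e^{-cNt^2/K^2},\tag{7}$$
where $c>0$ is absolute. Call vectors $x_1,\dots,x_m$ *spread* if their Gram matrix has operator norm at most $2$. For such vectors and any matrix $A$,
$$\frac1m\sum_l\|Ax_l\|\le\Big(\frac1m\sum_l\|Ax_l\|^2\Big)^{1/2}\le\sqrt{2/m}\,\|A\|_F.\tag{8}$$

Fix $\delta\in(0,1)$ and an integer $m\ge2$ with $cm\delta^2/2\ge2\ln(3/\delta)+2$. Put $\varepsilon=\min\{\delta/2,1/(6m)\}$. Below, constants $C$ may depend on these choices, but not on $N$ or the target.

*Step 1: Many solutions for one diffuse target.* Fix a profile $b\in\mathcal D$ and write $U=U_1$. Call $(x,y)\in\mathbb T_{\mathbf 1}\times\mathbb T_b$ a *solution* if $|\langle y^*Ux\rangle|^2\ge1-\varepsilon^2$. In that case $Ux$ is within $\sqrt2\varepsilon$ of a unimodular multiple of $y$. Let $Z$ be the uniform probability measure of the set of solutions.

A uniform unit vector in complex dimension $n$ is within distance $t\le1$ of a given complex line with probability $t^{2(n-1)}$. Hence $\mathbb EZ=p:=\varepsilon^{2(N-1)}$.

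Fix two pairs $(x,y)$ and $(x',y')$, and put $s^2=1-|\langle x^*x'\rangle|^2$. Given $Ux$, the component of $Ux'$ orthogonal to $Ux$ is uniform on a sphere of radius $s$ in dimension $N-1$. If $(x',y')$ is a solution, this component lies within $\varepsilon$ of the projection of the line $\mathbb Cy'$. Both pairs are therefore solutions with probability at most $p\min\{1,\varepsilon/s\}^{2(N-2)}$.

The same argument for $U^H$ gives this bound with $y,y'$ in place of $x,x'$. Taking the better of the two,
$$\Pr\{\text{both are solutions}\}\le p^2\varepsilon^{-2}M^{-N},\tag{9}$$
where
$$Q=\min\{|\langle x^*x'\rangle|,|\langle y^*y'\rangle|\},\qquad M=\max\{1-Q^2,\varepsilon^2\}.$$

Now draw the four vectors independently and uniformly. Let $q_0=\sqrt{1-\varepsilon^2}$, and split the range of $\min\{Q,q_0\}$ into intervals of length at most $1/N$. On each interval $M^{-N}$ varies by a bounded factor. Lemma 3 of Appendix E then gives
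$$\mathbb E\big[M^{-N}1_{\{Q\ge q\}}\big]\le CN^2e^{-Nq^2/200},\qquad0\le q\le q_0.\tag{10}$$

With $q=0$, (9) and (10) give $\mathbb EZ^2\le CN^2p^2$. By the Paley–Zygmund inequality, $\Pr\{Z\ge p/2\}\ge1/(CN^2)$.

Let $Z'$ be the measure of the pairs of solutions with $|\langle x^*x'\rangle|>1/m$. These pairs have $Q\ge1/m-2\sqrt2\varepsilon\ge1/(2m)$, so
$$\mathbb EZ'\le CN^2p^2e^{-N/(800m^2)}.$$
By Markov's inequality, $Z'\ge p^2/(4m^2)$ has exponentially small probability. For large $N$ we thus have $Z'<Z^2/m^2$ with probability at least $1/(CN^2)$.

On that event, draw $m$ solutions independently. With positive probability, their vectors $x_1,\dots,x_m$ have all pairwise inner products of modulus at most $1/m$. Such vectors are spread.

*Step 2: All diffuse targets.* Define
$$\Psi_b(U)=\min\Big\{\frac1m\sum_l\operatorname{dist}(Ux_l,\mathbb T_b):\ x_1,\dots,x_m\in\mathbb T_{\mathbf 1}\text{ spread}\Big\}.$$
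By (8), $\Psi_b$ is $\sqrt{2/m}$-Lipschitz. By Step 1, $\Psi_b\le\sqrt2\varepsilon$ with probability at least $1/(CN^2)$. So (7) forces $\mathbb E\Psi_b\le\sqrt2\varepsilon+o(1)\le\delta$, and a second use of (7) gives
$$\Pr\{\Psi_b>2\delta\}\le2e^{-cmN\delta^2/2}.$$

The diffuse profiles contain a $\delta$-net of size at most $(3/\delta)^N$. A union bound shows that, with probability tending to one,
$$\operatorname{dist}(v,\mathcal R_2)\le3\delta\quad\text{for every }v\in\mathcal D.\tag{11}$$
Since $\delta$ is arbitrary, the first assertion follows.

*Step 3: One mask makes every target nearly diffuse.* Put $V=U_2^H$, $k=m^2$ and $f(y)=\operatorname{dist}(y,\mathcal D)$. Let $G\sim\mathcal{CN}(0,I)$ be independent of $V$. Then $\mathbb Ef(G)=o(1)$. A uniform unit vector in a subspace of codimension at most $k$ can be coupled to $G$ with mean distance $o(1)$, by projecting and normalizing $G$.

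For $h$ with at most $k$ nonzero entries and $\tau\ge0$ with $\|h\|^2+\tau^2=1$, set
$$\phi(h,\tau)=\mathbb E_Gf(Vh+\tau G).$$
The coupling gives $\mathbb E_V\phi(h,\tau)=o(1)$ uniformly. The function $\phi$ is 1-Lipschitz in $V$, and also in the metric $\|h-h'\|+|\tau-\tau'|$. The pairs $(h,\tau)$ have a $\delta$-net of size $O(N^k)$. Hence (7) shows that, with probability tending to one,
$$\phi(h,\tau)\le3\delta\quad\text{for all such pairs}.\tag{12}$$

Fix a unit vector $v=h+z$, where $h$ retains $k$ entries of largest modulus. Then $|z_j|^2\le N/k$. Two independent uniform elements $z',z''$ of the set $\{y:|y|=|z|\}$ satisfy
$$\mathbb E|\langle z'^*z''\rangle|^2=N^{-2}\sum_j|z_j|^4\le1/m^2.$$
We can therefore choose rephasings $z_1,\dots,z_m$ of $z$ such that the off-diagonal part of their Gram matrix has Frobenius norm at most one. They are spread, and each $h+z_l$ equals $\Theta v$ for some mask $\Theta$.

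Condition on the $k$ columns of $V$ at the retained positions. The other columns form a Haar basis of their orthogonal complement. As a function of this basis,
$$\Psi=\frac1m\sum_lf(Vh+Vz_l)$$
is $\sqrt{2/m}$-Lipschitz. By the coupling, its conditional mean is at most $\phi(h,\|z\|)+o(1)$. Thus, for large $N$,
$$\Pr\{\Psi>\phi(h,\|z\|)+2\delta\}\le2e^{-cm(N-k)\delta^2/2}.$$

Take a union bound over a $\delta$-net of the unit sphere, of size at most $(3/\delta)^{2N}$, and use (12). With probability tending to one, every unit $v$ has a mask $\Theta$ with $f(U_2^H\Theta v)\le6\delta$.

By (11), some $y\in\mathcal R_2$ is then within $9\delta$ of $U_2^H\Theta v$. The vector $\Theta^HU_2y\in\mathcal R_3$ is within $9\delta$ of $v$. This proves the second assertion. We only intersected an event for $U_1$ with an event for $U_2$, so independence was not used.

## Appendix E: Distribution of the Overlaps

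**Lemma 3.** Fix $q_0<1$ and let $b\in\mathcal D$ be a profile. Let $x,x'\in\mathbb T_{\mathbf 1}$ and $y,y'\in\mathbb T_b$ be independent and uniform, and define $Q$ as in (9). For $0\le q\le q_0$,
$$\Pr\{Q\ge q\}\le CN(1-q^2)^Ne^{-Nq^2/200},$$
where $C$ depends only on $q_0$.

*Proof.* Let $I_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{t\cos\theta}d\theta$. The variable $\omega=\langle y^*y'\rangle$ is rotation invariant, so for $\lambda\ge0$,
$$\mathbb E\,I_0(\lambda N|\omega|)=\mathbb E\,e^{\lambda N\operatorname{Re}\omega}=\prod_jI_0(\lambda b_j^2).$$
On $[0,\infty)$, the function $I_0$ is increasing and at least a constant times $e^t/\sqrt{1+t}$. Markov's inequality gives
$$\Pr\{|\omega|\ge q\}\le C\sqrt{1+\lambda N}\,e^{NE_b},\qquad E_b=-\lambda q+\langle\ln I_0(\lambda b^2)\rangle .$$
The same holds for the profile $\mathbf 1$. By independence, it suffices to choose the two values of $\lambda$, bounded in terms of $q_0$, so that
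$$E_{\mathbf 1}+E_b\le\ln(1-q^2)-q^2/200.\tag{13}$$

For $q\le3/4$, use $I_0(t)\le e^{t^2/4}$ and $\lambda=2q/\langle b^4\rangle$. This gives $E_b\le-q^2/\langle b^4\rangle$, and likewise $E_{\mathbf 1}\le-q^2$. Hence $E_{\mathbf 1}+E_b\le-1.476q^2$. Convexity in $q^2$ gives $-\ln(1-q^2)\le1.47q^2$ on this range, and (13) follows.

For $q>3/4$, use the series
$$tI_0(t)^2=\sum_{n\ge0}d_n\frac{(2t)^{2n+1}}{(2n+1)!},\qquad d_n=\frac{2n+1}{2\cdot16^n}\binom{2n}n^2.$$
Here $d_0=1/2$, $d_1=3/8$, and $d_{n+1}/d_n=1-(2n+2)^{-2}<1$. Therefore
$$tI_0(t)^2\le\frac38\sinh2t+\frac t4\le\Big(\frac3{16}+\frac1{8e}\Big)e^{2t}\le0.235\,e^{2t}.$$
Taking $\lambda=1/(2(1-q))$ gives
$$E_b\le\tfrac12+\tfrac12\ln\big(0.47(1-q)\big)-\tfrac12\langle\ln b^2\rangle,$$
and the same bound holds for $\mathbf 1$. Thus
$$E_{\mathbf 1}+E_b\le\ln\big(0.47e^{1.3}(1-q)\big)\le\ln(1-q^2)+\ln\frac{1.725}{1.75}.$$
The last term is less than $-1/200$, which proves (13). ∎
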